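# Euclidean Contraction: Optimal Byzantine Resilience and Asymptotic Rate for One Asynchronous Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicated parameter servers stay close by exchanging their models. In an asynchronous network of $n$ servers, $f$ of them Byzantine, each server aggregates the first $n-f$ vectors it receives. GuanYu relies on this exchange shrinking the Euclidean diameter of the honest models, and argues for it under an alignment assumption.

We study how much *any* aggregation rule that preserves unanimity can shrink this diameter in one exchange, for arbitrary models in arbitrary dimension. We give a rule with contraction factor below $0.97$ whenever $n>5f$. This resilience is optimal. We then prove that the best dimension-independent factor is $(1+\sqrt2+o(1))f/n$ as $f/n\to0$, against $(2+o(1))f/n$ on the line. Finally, we consider GuanYu's own setting of independent Gaussian models with a common mean and fixed quorums. In large systems, the coordinate-wise median contracts in expectation for all covariances below a Byzantine fraction of $0.2550\ldots$, and not above it.

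## 1 Introduction

A learning system with one parameter server fails when that server does. GuanYu [1] replicates the server, and avoids consensus by letting the replicas hold different models. Gradient steps move these models apart, and one exchange per step is meant to bring them back together.

**Contraction holds the replicas together.** Gradients are controlled in the Euclidean norm, so the analysis of GuanYu asks each exchange to multiply the Euclidean diameter of the honest models by some $m<1$. Its aggregation rule is the coordinate-wise median. Section 9.2.3 of [1] argues for contraction in expectation when the models are Gaussian and lie on a line, and leaves open how much misalignment can be allowed. A later version of that work assumes random message delivery instead [2]. We ask how far contraction can go with neither assumption, if the rule may be chosen freely.

**Approximate agreement.** On the line, Dolev et al. [3] found the best factor, $1/\lceil (n-3f)/2f\rceil$. It is below one exactly when $n>5f$. Attiya, Flam and Welch [4] showed that this threshold binds all algorithms that wait for $n-f$ messages per round and discard late ones. Applying the rule of [3] to each coordinate contracts the coordinate ranges, but converting these to a Euclidean diameter loses a factor that depends on the dimension or on $n$.

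To our knowledge, the best previous resilience for contracting the Euclidean diameter in every dimension is $n\ge6f+1$, obtained by minimum-diameter averaging [5]. Függer and Nowak [6] obtain the factor $\sqrt{7/8}$ (see also Melnyk [7]), but their Byzantine algorithm needs a number of nodes that grows with the dimension. Milentijević and Schmid [8] contract the radius of the smallest enclosing ball for $n>3f$, which takes a stronger communication model than one asynchronous exchange.

**Contributions.**

1. We give a rule with factor $2.91f/(n-2f)<0.97$ for all $n>5f$ and all dimensions. The best factor thus jumps at the threshold, uniformly in $f$ and in the dimension.
2. We prove that the best dimension-independent factor is $(1+\sqrt2+o(1))f/n$ as $f/n\to0$. In the worst case the dimension helps the adversary: to first order, a delayed server costs one diameter and a Byzantine server costs $\sqrt2$.
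3. For large systems in the Gaussian model of [1], with fixed quorums of size $n-f$, we find the exact Byzantine fraction below which the median needs no alignment.

Section 2 gives the model, Section 3 the rules and theorems, and Section 4 concludes. Complete proofs follow the references.

## 2 Model

### 2.1 One Asynchronous Exchange

There are $n>3f$ servers, at most $f\ge1$ of them Byzantine. Each honest server broadcasts a vector of $\mathbb R^d$ and waits for
$$q=n-f$$
vectors from distinct servers. These form its *view*. At least
$$h=n-2f$$
of them are honest. No server can safely wait for more, and waiting for fewer amounts to ignoring some inputs.

A *rule* is a measurable map $\Phi:(\mathbb R^d)^q\to\mathbb R^d$ that preserves unanimity: if $h$ inputs equal $x$, the output is $x$. As in [1], all honest servers apply the same rule, and it depends only on the vectors received.

### 2.2 Adversary Capabilities

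The adversary knows all vectors, orders the deliveries, and may send different vectors to different servers.

Two views are *$D$-compatible* if, as multisets,
$$X=C\sqcup P\sqcup B,\qquad Y=C\sqcup P'\sqcup B',\tag{1}$$
where $|C|=n-3f$, the other four parts have size $f$, and $H=C\sqcup P\sqcup P'$ has diameter at most $D$.

Two $h$-subsets of $n-f$ honest servers share at least $n-3f$ members. So any two views are $D$-compatible when the honest vectors have diameter $D$. Conversely, the adversary can produce every pair (1) from the honest vectors $H$.

A rule has *factor* $m$ if $\|\Phi(X)-\Phi(Y)\|\le mD$ for all $D$ and all $D$-compatible views. Let $m_d(n,f)$ be the infimum of the factors of rules on $\mathbb R^d$, and let
$$m(n,f)=\sup_d m_d(n,f).$$

## 3 Optimal Contraction

### 3.1 Background

We recall why $n>5f$ is necessary [3, 4]. On the line, let $X$ consist of $h$ zeros and $f$ ones, and $Y$ of $f$ zeros and $h$ ones. The outputs must be $0$ and $1$. The views share $2f$ entries, so they are $1$-compatible if $n\le5f$. The same example embeds in every dimension.

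The coordinate-wise median $M$ has factor at least one for every $n$, since changing two inputs can reverse a majority.

### 3.2 Notations

Entries of a view are counted with multiplicity. A *candidate* is a set of $h$ entries. Any two candidates of a view intersect, and $C\sqcup P$ is a candidate of $X$. Ties are broken by position in the view. All constants in $O(\cdot)$ are absolute.

### 3.3 The Rules

**The corrected average $\Phi_1$.** This rule starts from minimum-diameter averaging [5] and adds a correction for each discarded input.

1. Choose a candidate $S$ of smallest diameter $r$.
2. For each entry $o\notin S$, let $D_o\ge r$ be the smallest diameter of a candidate containing $o$. Let $w_o$ minimize
$$\Pi_o(w)=\max\Big\{\|w-o\|^2-r^2,\ \max_{a\in S}\|w-a\|^2-D_o^2\Big\}.$$
3. Output
$$\Phi_1(X)=\frac1h\Big(\sum_{a\in S}a+\sum_{o\notin S}(o-w_o)\Big).$$

As with minimum-diameter averaging, a direct implementation searches over subsets.

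**The multiscale clipped mean $\Phi_2$.** This rule averages the inputs after projecting them onto a ball, as in Winsorization and centered clipping [9]. The work lies in choosing the ball.

Let $J$ be the largest integer with $fJ^{4^J}\le h$, and assume that $n/f$ is large enough that $J\ge3$. Put $k_j=fJ^{4^j}$ for $0\le j\le J$.

1. Find the smallest ball that is centered at an input and contains a candidate $S$.
2. Let $E_k(c)$ be the average of the $k$ largest values of $\|x-c\|^2$ over $x\in S$. Let $c_k$ be its minimizer and $V_k$ its minimum.
3. For each $j<J$, put $k=k_j$ and $c=c_{k_{j+1}}$. Let $\rho_1\ge\dots\ge\rho_q$ be the distances from $c$ to all inputs, and let
$$\tau=\frac1k\sum_{i=2k+1}^{3k}\rho_i.$$
Let $\Psi_j(X)$ be the average of the projections of all $q$ inputs onto the ball $\mathbb B(c,\tau)$.
4. Output $\Phi_2(X)=\frac1J\sum_{j<J}\Psi_j(X)$.

### 3.4 Guarantees

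**Theorem 1 (optimal resilience).** *If $n>5f$, then in every dimension $\Phi_1$ is a rule with factor*
$$\frac{2.91\,f}{n-2f}<0.97.$$
*Its output is within $3D$ of every honest vector, where $D$ is the diameter of the honest vectors.*

Hence $O(\log(1/\varepsilon))$ exchanges reduce the diameter to $\varepsilon D$, whatever $n>5f$ and $d$ are. If $\Phi_1$ replaces the median between GuanYu's servers, every execution satisfies
$$D_{t+1}\le0.97\,(D_t+\eta_tG_t).$$
Here $D_t$ and $G_t$ are the diameters of the honest servers' models and aggregated gradients, and $\eta_t$ is the learning rate.

**Theorem 2 (optimal asymptotic rate).** *If $n>3f$ and $d\ge n/f$, then*
$$m_d(n,f)\ge\frac{1+\sqrt2}{1+4\sqrt{f/n}}\cdot\frac fn .$$
*If $J\ge3$, then in every dimension $\Phi_2$ is a rule with factor $\big(1+\sqrt2+O(J^{-1/2})\big)f/q$. Consequently,*
$$m(n,f)=\big(1+\sqrt2+o(1)\big)\frac fn\qquad\text{as } f/n\to0 .$$

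Since $J$ grows like $\log\log(n/f)$, the rule $\Phi_2$ serves only to identify the constant.

The last theorem concerns the model of [1, Section 9.2.3]. The honest vectors are independent Gaussians with a common mean, and $D$ is their diameter. Each of two views contains the vectors of a fixed set of $h$ honest servers, together with $f$ arbitrary vectors. Let $\Gamma$ be the supremum of $\|M(X)-M(Y)\|$ over the arbitrary vectors. Let $\mu(n,f)$ be the supremum of $\mathbb E\Gamma/\mathbb ED$ over dimensions, fixed sets, and covariances with $\mathbb ED>0$.

**Theorem 3 (Gaussian models).** *Let $n\to\infty$ with $f/n\to\beta\in(0,1/3)$. Then*
$$\liminf\mu(n,f)\ge2\,\mathrm{erf}^{-1}\Big(\frac{\beta}{1-2\beta}\Big),$$
*and $\mu(n,f)$ converges to this value if $\beta\le0.28$. For large $n$, the median therefore contracts in expectation for all covariances if $\beta<\beta^*$, and does not if $\beta>\beta^*$, where*
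$$\beta^*=\frac{\mathrm{erf}(1/2)}{1+2\,\mathrm{erf}(1/2)}=0.2550\ldots$$

### 3.5 Proof Intuition

1. For Theorem 1, we write $h\Phi_1(X)$ as the sum of $C$ and of $f$ further terms, each within $D$ of an honest vector. A term of $X$ and a term of $Y$ are then at most $3D$ apart. To approach $3D$ in some direction, the median of $C$ in that direction would have to be near both ends of the honest range.
2. For the lower bound in Theorem 2, we build two symmetric views on which an optimal rule may be assumed to return the centroid. Between the views, $f$ honest inputs move by $D$ and $f$ Byzantine inputs move by $\sqrt2D$, all in the same direction.
3. For the upper bound, the honest vectors fit in a ball of diameter $\sqrt2D$. Clipping to such a ball suffices if the adversary can barely move it. We compute its center from many more points than we clip. The resulting errors are small on average over the scales, because their squares telescope.

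## 4 Conclusion

With no assumption on the models, one asynchronous exchange can contract the Euclidean diameter by an absolute constant exactly when $n>5f$. As $f/n\to0$, the best dimension-independent factor is asymptotic to $(1+\sqrt2)f/n$.

We have not determined $m(n,f)$ at fixed ratios $f/n$, and we did not optimize the constant $0.97$. Also open are a polynomial-time version of Theorem 1 and the exact alignment that the median needs above $\beta^*$.

---

# Supplementary Material

## 5 Preliminary Material

We use three standard facts.

**(F1)** A finite set of diameter $D$ lies in a ball of radius $D/\sqrt2$ centered in its convex hull (Jung's theorem). In particular, a random point $A$ of the set has $\mathbb E\|A-\mathbb EA\|^2\le D^2/2$.

**(F2)** If $E(x)-\|x\|^2$ is convex on $\mathbb R^d$, then $E$ has a unique minimizer $x^*$, and $E(x)\ge E(x^*)+\|x-x^*\|^2$ for all $x$.

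**(F3)** If $\pi$ is the projection onto a ball, then $\pi$ and $\mathrm{id}-\pi$ are $1$-Lipschitz. It follows that the projections of one point onto $\mathbb B(c,\tau)$ and $\mathbb B(c',\tau')$ differ by at most $\|c-c'\|+|\tau-\tau'|$.

Both rules commute with scaling, and the case $D=0$ follows from unanimity. We therefore take $D=1$ when bounding their factors.

## 6 Optimal Resilience

### 6.1 Lemmas

#### 6.1.1 Geometry of one correction

**Lemma 1.** *Fix $o\notin S$ and write $w=w_o$.*

*(a) We have $\Pi_o(w)=-e^2$ for some $e\ge0$. Hence $\|w-o\|^2\le r^2-e^2$, and $\|w-a\|^2\le D_o^2-e^2$ for all $a\in S$.*

*(b) If $p\in S$ and $D'\ge\max\{D_o,\|p-o\|\}$, then*
$$\|w-p\|\le D'-r+\sqrt{D'^2-D_o^2+e^2}.$$

*(c) If $w\ne o$ and $\nu=(o-w)/\|o-w\|$, then for all $a\in S$,*
$$\langle w-a,\nu\rangle\ge D_o-r-\sqrt2\,e^2/D_o .$$

*Proof.* Let $p$ and $D'$ be as in (b). The segment $[p,o]$ contains a point $w'$ with $\|w'-o\|\le r$ and $\|w'-p\|\le D'-r$. Every $a\in S$ is within $D'$ of $w'$, so
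$$\Pi_o(w')\le D'^2-D_o^2.$$
The candidate defining $D_o$ meets $S$, so $D'=D_o$ is admissible for some $p$. This proves (a). By (F2), $\|w'-w\|^2\le\Pi_o(w')+e^2$, which proves (b).

For (c), note that $w\ne o$ forces $D_o\ge r>0$. The condition $0\in\partial\Pi_o(w)$ gives $w=\alpha o+(1-\alpha)\bar a$ with $0\le\alpha<1$. Here $\bar a$ is the mean of a random point $A\in S$ satisfying $\|A-w\|^2=D_o^2-e^2$. Thus $w-\bar a=\kappa\nu$ for some $\kappa\ge0$.

Let $V=\mathbb E\|A-\bar a\|^2$, so that $V\le r^2/2\le D_o^2/2$ by (F1). Then
$$\kappa^2=D_o^2-V-e^2,\qquad \|a-\bar a\|^2=\mathbb E\|a-A\|^2-V\le r^2-V.$$
Using $\sqrt{1-x}\ge1-x$ on $[0,1]$, we obtain
$$\langle w-a,\nu\rangle\ge\sqrt{D_o^2-V}-\frac{e^2}{\sqrt{D_o^2-V}}-\sqrt{r^2-V}\ge D_o-r-\frac{\sqrt2e^2}{D_o}.\qquad\square$$

#### 6.1.2 Extreme terms force an extreme median

Let $X,Y$ be $1$-compatible and $n>5f$. Since $C\sqcup P$ is a candidate, $r\le1$, and $D_o\le1$ for every discarded $o\in C\sqcup P$.

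Suppose that $S$ omits $j_C$, $j_P$ and $j_B$ entries of $C$, $P$ and $B$. These numbers sum to $f$, so
$$|S\cap P|=j_C+j_B,\qquad |S\cap B|=j_C+j_P.$$
Match the omitted entries $o\in C\sqcup B$ bijectively with the entries $p\in S\cap P$. Match the omitted entries $o\in C\sqcup P$ bijectively with the entries $b\in S\cap B$. For $o\in P$, set $p=o$. Then
$$h\Phi_1(X)=\sum_{x\in C}x+\sum_{o\notin S}z_o,\qquad z_o=p-y_o,\qquad y_o=\begin{cases}w_o-b,&o\in C\sqcup P,\\ w_o-o,&o\in B.\end{cases}\tag{2}$$
In every case $p\in P$, and $\|y_o\|\le1$ by Lemma 1(a).

Fix a unit vector $v$ and write $x_v=\langle x,v\rangle$. Let $\lambda$ and $\Lambda$ be the minimum and maximum of $x_v$ over $H$. Since $|C|\ge2f+1$, there is a number $t$ such that at least $f+1$ entries of $C$ have $x_v\ge t$ and at least $f+1$ have $x_v\le t$. Every candidate thus contains an entry of $C$ with $x_v\ge t$. In particular,
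$$a_v\ge t-r\quad\text{for all }a\in S.\tag{3}$$

**Lemma 2.** *Let $z=z_o$ and $\eta=z_v-\lambda+1$. Then $\eta\ge0$. If $\eta\le0.09$, then*
$$t-\lambda\le4.2\,\eta+\sqrt{2\eta}.$$

*Proof.* Write $y=y_o$ and $w=w_o$. We have $\eta=\eta_1+\eta_2$, where $\eta_1=p_v-\lambda\ge0$ and $\eta_2=1-y_v\ge0$.

Assume $\eta\le0.09$. Since $1-\eta_2\le\|y\|\le1$,
$$1-\|y\|^2\le2\eta,\qquad\|y-v\|^2\le2\eta.$$
In both cases of (2), Lemma 1(a) gives $e^2\le1-\|y\|^2$ and $D_o\ge\|y\|\ge0.91$. Therefore
$$\sqrt2e^2/D_o\le3.2\,\eta.\tag{4}$$

*Case $o\in C$.* Here $p\in S$ and $\|p-o\|\le1$. Also $1-D_o^2+e^2\le1-\|y\|^2\le2\eta$. Lemma 1(b) with $D'=1$ gives $w_v\le p_v+1-r+\sqrt{2\eta}$. With (3),
$$1-\eta_2=w_v-b_v\le p_v+1-t+\sqrt{2\eta}.$$
Hence $t-\lambda\le\eta+\sqrt{2\eta}$.

*Case $o\in B$.* Here $p\in S$ and $\nu=-y/\|y\|$. Thus $\langle-\nu,v\rangle\ge1-\eta_2$, and $\|\nu+v\|\le\sqrt{2\eta}$. By Lemma 1(c) and (4),
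$$\langle o-p,\nu\rangle=\|y\|+\langle w-p,\nu\rangle\ge D_o-\eta_2-3.2\eta.$$
The candidate defining $D_o$ contains some $x\in C$ with $x_v\ge t$, and $\langle o-x,\nu\rangle\le D_o$. Subtracting gives $\langle x-p,-\nu\rangle\le\eta_2+3.2\eta$. Since $\|x-p\|\le1$,
$$t-p_v\le\langle x-p,v\rangle\le\eta_2+3.2\eta+\sqrt{2\eta}.$$
Adding $\eta_1$ gives the claim.

*Case $o\in P$.* Here $z=b+(o-w)$. If $w\ne o$, then Lemma 1(c) with $a=b$ and (4) give $\langle y,\nu\rangle\ge-3.2\eta$. So $\langle v,\nu\rangle\ge-3.2\eta-\sqrt{2\eta}$. As $\|o-w\|\le1$,
$$\langle o-w,v\rangle\ge-3.2\eta-\sqrt{2\eta},$$
and this also holds if $w=o$. With (3),
$$\lambda-1+\eta=z_v\ge t-1-3.2\eta-\sqrt{2\eta}.\qquad\square$$

### 6.2 Proof of Theorem 1

By Lemma 1(a), $\Phi_1(X)$ is within $fr/h$ of the mean of $S$. The set $S$ contains an honest vector and has diameter $r\le D$. This gives the bound $3D$. The same argument with $r=0$ gives unanimity.

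Let $z$ be a term of (2) for $X$, and $z'$ a term for $Y$. Define $\eta$ as in Lemma 2, and put $\eta'=\Lambda+1-z'_v$ and $s=\eta+\eta'$. Lemma 2 also applies to $Y$ in the direction $-v$. So $\eta'\ge0$, and $\Lambda-t\le4.2\eta'+\sqrt{2\eta'}$ whenever $\eta'\le0.09$. Now
$$z'_v-z_v=\Lambda-\lambda+2-s.$$
If $s\ge0.09$, this is at most $2.91$. Otherwise the two bounds give $\Lambda-\lambda\le4.2s+2\sqrt s$, and
$$z'_v-z_v\le2+3.2s+2\sqrt s\le2.888.$$

Pair the $f$ terms of $X$ with those of $Y$. The sums over $C$ cancel, so
$$h\,\langle\Phi_1(Y)-\Phi_1(X),v\rangle\le2.91f$$
for every unit vector $v$. Finally, $h>3f$. $\square$

## 7 Optimal Asymptotic Rate

### 7.1 Lemmas

#### 7.1.1 Symmetrization

The following is the classical averaging argument of invariant decision theory.

**Lemma 3.** *If some rule has factor $m$, then some map with factor $m$ preserves unanimity, ignores the order of its inputs, and commutes with all isometries of $\mathbb R^d$.*

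*Proof.* Let $\Phi$ be the rule and $Z$ a view. Replacing the entries of $Z$ by its first entry $z_1$, one at a time, shows that
$$\|\Phi(Z)-z_1\|\le qm\operatorname{diam}Z.$$
So $g^{-1}\Phi(gZ)$ stays bounded as $g$ ranges over the isometries.

Let $g(x)=Ux+a$, with $U$ uniform in the orthogonal group and $a$ independent and uniform in $\mathbb B(0,R)$. Let $\Phi_R(Z)$ be the mean of $g^{-1}\Phi(gZ)$ over $g$ and over all orders of $Z$. This map preserves unanimity, and it has factor $m$ by convexity of the norm.

For a fixed isometry $g_0$, the total variation distance between the laws of $g$ and $gg_0$ tends to zero as $R\to\infty$. Hence $\Phi_R(g_0Z)-g_0\Phi_R(Z)\to0$. A pointwise limit of the $\Phi_R$ along a free ultrafilter on the positive integers has all the required properties. $\square$

#### 7.1.2 Stability of the centers

**Lemma 4.** *Run $\Phi_2$ on $1$-compatible views $X$ and $Y$, marking the quantities of $Y$ with primes. For $f\le k\le l\le h$,*
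$$V_k\le\tfrac12+O(f/k),\qquad\|c_k-c_l\|^2\le V_k-V_l,\qquad\|c_k-c_k'\|^2=O(f/k).$$

*Proof.* The ball in step 1 has radius at most $1$. So $S$ and $S'$ have diameter at most $2$, and both meet $C$. Hence $S\cup S'\cup H$ has diameter at most $5$. Also $c_k\in\operatorname{conv}S$, because projecting onto this hull increases no distance to a point of $S$.

For the first claim, evaluate $E_k$ at the center given by (F1) for $H$. At most $f$ terms exceed $1/2$, and each is at most $25$.

For the second, $E_l\le E_k$, so (F2) gives
$$V_k\ge E_l(c_k)\ge V_l+\|c_k-c_l\|^2.$$

For the third, $S$ and $S'$ share at least $|C|-2f=h-3f$ entries. So $|E_k-E_k'|\le75f/k$ on $\operatorname{conv}(S\cup S')$. Applying (F2) to both functions and adding gives $2\|c_k-c_k'\|^2\le150f/k$. $\square$

### 7.2 Proof of Theorem 2

#### 7.2.1 Lower bound

Take a map $\Phi$ of factor $m$ as in Lemma 3. Let $k=\lfloor q/2f\rfloor\ge1$, and identify a subspace of $\mathbb R^d$ with $\mathbb C^k$, with basis $u_1,\dots,u_k$.

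The view $X$ contains $f$ copies of each of the $2k$ *vertices*
$$\tfrac1{\sqrt2}\,e^{\pm i\pi/8}\,u_j,\qquad1\le j\le k.$$
Its remaining entries, fewer than $2f$, are at the origin. The view $Y$ is obtained by rotating the first complex coordinate by $3\pi/4$.

In that coordinate, label the four groups as follows.

| Group | $B$ | $P$ | $P'$ | $B'$ |
|---|---|---|---|---|
| Argument | $-\pi/8$ | $\pi/8$ | $5\pi/8$ | $7\pi/8$ |

All other entries form $C$. The vectors of $H$ have norm at most $1/\sqrt2$ and pairwise nonnegative real inner products. So the views are $1$-compatible.

The move from $P$ to $P'$ has length $1$, and the move from $B$ to $B'$ has length $\sqrt2$. Both have argument $7\pi/8$. The centroids $\xi$ and $\xi'$ of the vertices of $X$ and $Y$ therefore satisfy
$$\|\xi-\xi'\|=\frac{1+\sqrt2}{2k},\qquad\|\xi\|=\frac{\cos(\pi/8)}{\sqrt{2k}}\ge\frac1{2\sqrt k}.$$

The multiset $X$ is preserved by permuting the complex coordinates, by conjugating any of them, and by negating the orthogonal complement of $\mathbb C^k$. Only real multiples of $\xi$ are fixed by all these maps. So $\Phi(X)=\alpha\xi$ for some real $\alpha$, and $\Phi(Y)=\alpha\xi'$ by rotation.

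Let $X^0$ be $X$ with its entries at the origin moved to $\xi$. It has the same symmetries. It also lies in the hyperplane through $\xi$ orthogonal to $\xi$, so it is preserved by reflection in that hyperplane. Hence $\Phi(X^0)=\xi$.

The views $X$ and $X^0$ differ in fewer than $2f$ entries, and their union has diameter at most $1$. They are thus $1$-compatible, and $|1-\alpha|\,\|\xi\|\le m$. Therefore
$$m\ge|\alpha|\,\|\xi-\xi'\|\ge(1-2m\sqrt k)\,\frac{1+\sqrt2}{2k}.$$
Rearranging gives $m\ge(1+\sqrt2)/(2k+5\sqrt k)$. The stated bound follows from $k\le n/2f$.

#### 7.2.2 Upper bound

If $h$ inputs equal $x$, then every center is $x$ and every radius $\tau$ is zero. So $\Phi_2$ preserves unanimity.

Let $X,Y$ be $1$-compatible. Fix $j<J$, and write
$$k=k_j,\qquad l=k_{j+1},\qquad\gamma_j=\sqrt{V_k-V_l}.$$
Note that $k/f\ge J\ge3$ and $l/f=(k/f)^4$.

*The radius is small.* Fewer than $k$ entries of $S$ are farther than $\sqrt{V_k}$ from $c_k$, and only $f$ inputs lie outside $S$. By Lemma 4, $\|c_k-c\|\le\gamma_j$. Hence
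$$\rho_{k+f}\le\sqrt{V_k}+\gamma_j\le\sqrt{V_l}+2\gamma_j.$$
Every entry of $S$ is within $2$ of $c$, so $V_l\le\rho_{4k}^2+16k/l$. Together with Lemma 4, these inequalities give
$$\rho_{k+f}-\rho_{4k}=O(\gamma_j+1/J),\qquad\tau\le\tfrac1{\sqrt2}+O(\gamma_j+1/J).\tag{5}$$

*The ball is stable.* By Lemma 4,
$$\|c-c'\|=O(\sqrt{f/l})=O\big(f/(kJ)\big).$$
The views share all but $2f$ entries. So for $2k<i\le3k$,
$$\rho_{i+2f}-\|c-c'\|\le\rho'_i\le\rho_{i-2f}+\|c-c'\|.$$
All these indices lie between $k+f$ and $4k$. Averaging over $i$ and telescoping gives
$$|\tau-\tau'|\le\|c-c'\|+\frac{2f}k(\rho_{k+f}-\rho_{4k}).$$
With (5), we obtain
$$\Delta:=\|c-c'\|+|\tau-\tau'|=\frac fk\,O(\gamma_j+1/J).\tag{6}$$

*Comparing the sums.* We use (F3) on each part of (1).

- Each projection moves fewer than $3k$ entries of its view, so $C$ contributes at most $6k\Delta$.
- Paired entries of $P$ and $P'$ contribute at most $1+\Delta$ per pair.
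- Paired entries of $B$ and $B'$ contribute at most $2\tau+\Delta$ per pair.

By (5) and (6),
$$q\,\|\Psi_j(X)-\Psi_j(Y)\|\le f\big(1+\sqrt2+O(\gamma_j+1/J)\big).$$

Finally, $\sum_{j<J}\gamma_j^2\le V_{k_0}=O(1)$. By Cauchy–Schwarz, the average of the $\gamma_j$ is $O(J^{-1/2})$. Averaging over $j$ proves the bound, and $J\to\infty$ as $f/n\to0$. $\square$

## 8 The Median on Gaussian Models

Take the common mean to be zero. Let $Z$ be a standard normal variable with density $\varphi$, and put
$$z=\sqrt2\,\mathrm{erf}^{-1}\big(\beta/(1-2\beta)\big),\qquad k=\lceil q/2\rceil-f.$$
Then $k/h\to\Pr(Z>z)$, and the value claimed in Theorem 3 is $\sqrt2z$. In each coordinate, the median of a view lies between the $k$-th smallest and the $k$-th largest of its $h$ honest values.

### 8.1 Unequal Variances Do Not Help

**Lemma 5.** *Suppose $z<1$. Take $h$ independent centered Gaussians with average variance $\sigma^2$. Let $Q$ be the largest absolute value of a number between the $k$-th smallest and the $k$-th largest of them. Then $\mathbb EQ^2\le(z^2+o(1))\sigma^2$, uniformly in the variances.*

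*Proof.* The case $\sigma=0$ is trivial, so let $\sigma=1$. Fix $s\in(z,1)$, and let $\psi(y)=\Pr(\sqrt y\,Z>s)$ for $y\ge0$. Differentiating shows that $\psi$ is convex on $[0,s^2/3]$ and concave afterwards.

The tangent to $\psi$ at $y=1$ lies above $\psi$ on the concave part. Its value at zero is
$$\Pr(Z>s)-s\varphi(s)/2\ge\Pr(Z>1)-\varphi(1)/2>0=\psi(0).$$
It thus lies above $\psi$ at both ends of the convex part, and hence everywhere.

The expected number of variables exceeding $s$ is therefore at most $h\Pr(Z>s)$. By Hoeffding's inequality and symmetry, $\Pr(Q>s)\to0$ uniformly.

For any $y>0$, the probabilities of exceeding $y$ sum to at most $h/y^2$. A union bound over $k$-subsets gives
$$\Pr(Q>y)\le2\big(eh/(ky^2)\big)^k.$$
Since $h/k$ is bounded and $k\to\infty$, the variables $Q^2$ are uniformly integrable. So $\mathbb EQ^2\le s^2+o(1)$, and we let $s\downarrow z$. $\square$

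### 8.2 Proof of Theorem 3

*Upper bound.* If $\beta\le0.28$, then $z<1$. Number the honest vectors so that $T_i=\mathbb E\|x_i\|^2$ is nonincreasing, and let $\bar T$ be the average of $T_1,\dots,T_h$. Summing Lemma 5 over the coordinates of each view, and using Jensen's inequality, gives
$$\mathbb E\Gamma\le(2z+o(1))\sqrt{\bar T}.$$

Every centered Gaussian vector $g$ satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. By Hölder's inequality,
$$\mathbb ED\ge\mathbb E\|x_1-x_2\|\ge\sqrt{T_1/3}.$$

Let $K=\lfloor\sqrt n\rfloor$ and fix $\theta\in(0,1)$. By the Paley–Zygmund inequality, each of the independent differences $x_{2i-1}-x_{2i}$, $i\le K$, has squared norm at least $2(1-\theta)T_{2K}$ with probability at least $\theta^2/3$. Since $\theta$ is arbitrary, $\mathbb ED\ge(1-o(1))\sqrt{2T_{2K}}$. Therefore
$$\bar T\le T_{2K}+\frac{2K}hT_1\le\big(\tfrac12+o(1)\big)(\mathbb ED)^2,$$
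and $\mathbb E\Gamma\le(\sqrt2z+o(1))\,\mathbb ED$.

*Lower bound.* Let the honest vectors be standard Gaussians, and give both views the same honest servers. Let every Byzantine coordinate tend to $+\infty$ in one view and to $-\infty$ in the other.

In each coordinate, the two medians then differ by a nonnegative variable $W$ whose law does not depend on $d$. By convergence of sample quantiles, $W\to2z$ in probability as $n\to\infty$. Jensen's inequality and Fatou's lemma give
$$\mathbb E\Gamma\ge\sqrt d\,\mathbb EW\ge(2z-o(1))\sqrt d.$$
For fixed $n$, $\mathbb ED/\sqrt d\to\sqrt2$ as $d\to\infty$. Hence $\mu(n,f)\ge\sqrt2z-o(1)$. $\square$
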